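# The Exact Small-Error Accuracy of the Truncated Union Bound for Top-K Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination that monitors independent binary sources errs when it misidentifies the $\mathsf K$ highest-priority free ones. For policies in which each source sees only its own history, Graves, Perazzone, and Chan replace the error probability $\epsilon$ of a time slot by a truncated union bound $\rho$, and show that $\epsilon\le\rho\le4\epsilon$. We study how far the factor $4$ can be lowered. Our main result is that the worst ratio $\rho/\epsilon$, over all $\mathsf K$ and all systems with $\epsilon\le\bar\epsilon$, is
$$2+\frac{3-2\sqrt2+o(1)}{\ln(1/\bar\epsilon)}\qquad\text{as }\bar\epsilon\to0 .$$
Both terms are already attained with $\mathsf K=2$. With no restriction on the error, the best factor lies between $2.31$ and $e$, and it equals $e$ if sources may have unequal capacities. Finally, no estimate built from the same statistics as $\rho$ has a factor below $2$, and the staged policies derived from $\rho$ can have nearly twice the optimal error.

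## I. Introduction and Outline

The error of a decision made from stale records depends on all of the records at once. Update policies are therefore often designed for a surrogate in which the sources appear separately. The resulting guarantee is only as strong as the comparison between the surrogate and the true error.

Some loss in this comparison should be expected. Consider a dispatcher who wants the first free server on a long ranked list. Each server is free half of the time, and none has reported recently. If every server is recorded as busy, the dispatcher is almost always wrong. If the first is recorded as free, the dispatcher is right half of the time. Yet in both cases each individual record is wrong with probability $1/2$. We will show that, for small error probabilities, this factor of two is asymptotically the whole loss.

We first place the question among earlier work. Age of information [2] measures the staleness of a record, while age of incorrect information [3] counts only the time for which the record is wrong. For several Markov sources, a common objective is a weighted sum of per-source errors or freshness values [4]–[6]. Such an objective separates over the sources from the outset.

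The closest work is that of Graves, Perazzone, and Chan [1], who introduced the top-$\mathsf K$ error, which does not separate. They bounded it within a factor of four by a truncated union bound, and obtained a staged update policy by optimizing that bound. We know of no later improvement of their factor. General lower bounds on the probability of a union, such as those in [7], use information on pairwise intersections, which this surrogate does not contain. Our analysis starts from the first-mismatch decomposition in [1]. Its other outside ingredient is a cubic inequality for Bernoulli sums, proved by Hillion and Johnson [8] in their work on the Shepp–Olkin conjecture.

Section II gives the model. Section III first lowers the factor to $e$ at every error level. It then determines the factor to second order at small error, and draws the consequences for update policies. The appendices contain the full proofs.

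## II. Notation and Model

### A. Notation

We write $[q]=\{1,\dots,q\}$ and $x^+=\max(x,0)$. A *Bernoulli sum* is a finite sum of independent $\{0,1\}$-valued variables. Two constants recur: $\gamma=3-2\sqrt2\approx0.1716$, and $\Omega\approx0.5671$, the solution of $\Omega=e^{-\Omega}$.

### B. Model

The model is that of [1]. There are $\mathsf N$ independent stationary Markov sources $X_n(t)\in\{0,1\}$, where $1$ means free and $0$ means busy. Source $n$ moves from busy to free with probability $\mu_n$ and from free to busy with probability $\lambda_n$, both in $(0,1/2)$.

In each slot $t\in[\mathsf T]$, a source decides whether to send an update using only its own history and private randomness. The destination's record is $Y_n(t+1)=X_n(t)$ after an update, and $Y_n(t+1)=Y_n(t)$ otherwise. We initialize $Y_n(1)=X_n(0)$.

A *staged policy*, the form derived in [1, Thm. 5], has a switching time $\mathsf T_n$ for each source. Through slot $\mathsf T_n$, the source updates whenever $X_n(t)\ne Y_n(t)$. Afterwards it does so only if $X_n(t)$ is also its more probable state, taken to be $0$ in a tie.

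### C. System Operation

The destination scans its records in the order $1,2,\dots$ and selects free sources until it has $\mathsf K$ of them or the list ends.

**Operational Definition 1.** The *slot error* $\epsilon(t)$ is the probability that scanning the records and scanning the true states select different sets at time $t$. The *error* $\mathrm{Err}(U)$ of a policy $U$ is the average of $\epsilon(t)$ over $t\in[\mathsf T]$. Its *rate* is the expected number of updates per slot.

A *snapshot* consists of an integer $\mathsf K\ge1$ and independent pairs of bits $(X_n,Y_n)$, $n\in[\mathsf N]$, where each pair may have any joint law. Every policy produces a snapshot in every slot, and we drop $t$ when discussing one. Let
$$S_n=\sum_{j<n}X_j,\qquad \alpha_n=\Pr(S_n<\mathsf K),\qquad \beta_n=\Pr(X_n\ne Y_n)$$
for $n\in[\mathsf N]$, and put $\alpha_{\mathsf N+1}=0$. The truncated union bound is
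$$\rho=\min_{m\in[\mathsf N+1]}\rho_m,\qquad \rho_m=\alpha_m+\sum_{n<m}\alpha_n\beta_n. \tag{1}$$
The comparison in [1, Thm. 3] is $\epsilon\le\rho\le4\epsilon$. The minimum there is printed over $[\mathsf N]$. The index $\mathsf N+1$, which [1] uses later, is needed because otherwise $\rho$ can be positive when every record is correct.

**Operational Definition 2.** The *worst-case factor* $\kappa(\bar\epsilon)$ is the supremum of $\rho/\epsilon$ over all snapshots, of any $\mathsf N$ and $\mathsf K$, with $0<\epsilon\le\bar\epsilon$.

Our examples use two kinds of source. An *exact* source has $Y_n=X_n$. A *frozen* source has $Y_n$ constant and equal to the more probable state. Staged policies approach both kinds. For an exact source, take $\mathsf T_n=\mathsf T$ and let $\mu_n,\lambda_n\to0$ at a fixed ratio. For a frozen source, take $\mathsf T_n=0$ and let $t\to\infty$. Since $\rho$ and $\epsilon$ are continuous in the laws of the pairs, the ratios in our examples are approached by staged policies.

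## III. Main Theorems

We begin with a bound that holds at every error level. It also covers *selection with capacities*, in which source $n$ has a capacity $w_n>0$ and the scan stops once the selected capacities meet a given demand. In that setting, $\alpha_n$ denotes the probability that the scan of the true states reaches $n$.

**Theorem 3.** *Every snapshot satisfies $\epsilon\le\rho\le e\,\epsilon$, and*
$$2.31<\frac1{1-\Omega}\le\kappa(1)\le e .$$
*For selection with arbitrary capacities, $\epsilon\le\rho\le e\,\epsilon$ still holds, and the constant $e$ is optimal.*

*Proof.* See Appendix A. The upper bound integrates an inequality that is relaxed further in [1]. The examples make a wrong record prolong the scan, so that the surrogate counts the same failure repeatedly. ∎

With capacities, a single wrong record can prolong the scan to the end of the list. In top-$\mathsf K$ selection it changes the count of free sources by only one. This difference becomes decisive when the error is small.

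**Theorem 4.** *As $\bar\epsilon\to0$,*
$$\kappa(\bar\epsilon)=2+\frac{3-2\sqrt2+o(1)}{\ln(1/\bar\epsilon)}. \tag{2}$$
*The same expansion holds if the supremum is restricted to $\mathsf K=2$ and to snapshots produced by staged policies. For $\mathsf K=1$, every snapshot satisfies $\rho\le2\epsilon$.*

*Proof.* The full proof is in Appendix B.

Summation by parts bounds $\rho-2\epsilon$ by a remainder. This remainder measures how much faster a scan stops when it has met no wrong record. Lemma 9 splits it into one term per source, and Lemma 7 controls these terms in the lower tail of a Bernoulli sum. Lemma 11 then shows that $\rho\ge2\epsilon$ forces the relevant truncation points in (1) to be nearly tied. Under that restriction, the source at which $\alpha_n$ crosses $\rho$ produces the constant $\gamma$, and the later sources cannot increase it. ∎

**Remark 5.** The upper bound in (2) is uniform in $\mathsf N$, $\mathsf K$, the source parameters, and the policy. We do not determine $\kappa(1)$ exactly. Theorem 3 shows that it is strictly larger than the small-error limit.

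The last theorem translates these comparisons into statements about policies.

**Theorem 6.**

*(a) Suppose that the time average of $\rho$ under $U$ exceeds its infimum over policies of rate at most $r$ by at most $\sigma$. Then every policy $U'$ of rate at most $r$ satisfies*
$$\mathrm{Err}(U)\le e\,\mathrm{Err}(U')+\sigma .$$
*The factor $e$ may be replaced by $2$ if $\mathsf K=1$, and by $\kappa(\bar\epsilon)$ if every slot error of $U'$ is at most $\bar\epsilon$.*

*(b) For each $\delta\in(0,1)$ there are a system with $\mathsf K=1$ and a rate $r>0$ such that the following holds for all large $\mathsf T$. Some policy $U'$ has rate at most $r$ and all slot errors at most $\delta$, while every staged policy $U$ of rate at most $2r$ has*
$$\mathrm{Err}(U)\ge(2-\delta)\,\mathrm{Err}(U').$$
*One of these staged policies has exactly the same $\alpha_n$ and $\beta_n(t)$ as $U'$, and also has all slot errors at most $\delta$.*

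*Proof.* See Appendix C. ∎

By part (b), any function $g$ of $(\alpha_n,\beta_n)_n$ that satisfies $\epsilon\le g\le C\epsilon$ must have $C\ge2$, even if this is required only for small $\epsilon$. By Theorem 4, the surrogate of [1] attains this limit as the error tends to zero.

## Appendix A: Proof of Theorem 3

The following definitions apply with or without capacities. Let $M_n$ be the indicator of the *mismatch* $X_n\ne Y_n$. Let $A_n$ be the event that the true scan reaches $n$, with $A_{\mathsf N+1}=\emptyset$, and let $C_n=\{M_1=\dots=M_{n-1}=0\}$. Put
$$u_n=\Pr(A_n\cap C_n),\qquad v_n=u_n/\alpha_n,\qquad b_n=u_n\beta_n,$$
where $v_n=0$ if $\alpha_n=0$.

The two scans select different sets exactly when the true scan meets a mismatch. By independence, $b_n$ is the probability that it meets its first mismatch at $n$. Hence, as in [1],
$$\epsilon=\sum_nb_n,\qquad \alpha_n-u_n\le\sum_{j<n}b_j. \tag{3}$$
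Since $b_n\le\alpha_n\beta_n$ and $\sum_{n\ge m}b_n\le\alpha_m$, we have $\epsilon\le\rho$.

Define $R_n=(\rho-\sum_{j<n}\alpha_j\beta_j)^+$. By (1),
$$R_1=\rho,\qquad R_{\mathsf N+1}=0,\qquad R_n\le\alpha_n,\qquad 0\le R_n-R_{n+1}\le\alpha_n\beta_n. \tag{4}$$

### A. The upper bound

Assume $\rho>0$. Let $v(s)=v_n$ for $s\in(R_{n+1},R_n]$, and let $F(s)=\int_s^\rho v$. Then $F\le\epsilon$, and $F(R_n)=\sum_{j<n}b_j$ whenever $R_n>0$. For $s\in(R_{n+1},R_n)$, equations (3) and (4) give
$$-F'(s)=v_n\ge1-\frac{F(R_n)}{R_n}\ge1-\frac{F(s)}s .$$
Equivalently, $(F(s)/s)'\le-1/s$. Since $F(\rho)=0$, integration gives $F(s)\ge s\ln(\rho/s)$. Taking $s=\rho/e$ yields $\epsilon\ge\rho/e$.

### B. The top-K example

We first describe a padding step. Suppose that a scan with no mismatch always finds $\mathsf K$ free sources among the first $\mathsf N_0$. Append sources that are free with probability $1/3$ and frozen at $0$. This leaves $\epsilon$ unchanged. For $\mathsf N_0<m<\mathsf N$,
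$$\rho_{m+1}-\rho_m=\tfrac13\big(\alpha_m-\Pr(S_m=\mathsf K-1)\big)\ge0 .$$
Also $\rho_{\mathsf N+1}\ge\rho_{\mathsf N}-\alpha_{\mathsf N}$, and $\alpha_{\mathsf N}\to0$ as the padding grows. Therefore
$$\rho\to\min_{m\le\mathsf N_0+1}\rho_m, \tag{5}$$
where $\alpha_{\mathsf N_0+1}$ is now the probability of reaching the padding.

Take $\mathsf N_0=\mathsf K\ge2$ sources, each busy with probability $\Omega/\mathsf K$ and frozen at $1$, and pad them. Then
$$\epsilon=1-(1-\Omega/\mathsf K)^{\mathsf K}\ge1-e^{-\Omega}=1-\Omega .$$
We have $\alpha_m=1$ for $m\le\mathsf K$, and $\rho_{\mathsf K+1}=\epsilon+\Omega\ge1$. So $\rho\to1$ by (5). Since $\epsilon\to1-\Omega$ as $\mathsf K\to\infty$, it follows that $\kappa(1)\ge1/(1-\Omega)$.

### C. The example with capacities

Fix $J\ge2$ and let $g=J/(J+1)$. For $j\in[J]$, source $2j-1$ is busy with probability $1-g$ and frozen at $1$. Source $2j$ is exact and free with probability $1/(J-j+1)$. Three final sources have capacity $1$, are free with probability $1/3$, and are frozen at $0$. Working backwards, define
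$$w_{2j}=1+\sum_{l=j+1}^Jw_{2l-1},\qquad w_{2j-1}=\sum_{n\ge2j}w_n,$$
and let the demand be $1+\sum_{l=1}^Jw_{2l-1}$.

A scan that reaches source $2j-1$ without a mismatch has outstanding demand $w_{2j-1}+w_{2j}$. If that source is busy, the demand can never be met. Otherwise, the scan stops at $2j$ exactly when source $2j$ is free. Induction on $j$ therefore gives, for $0\le j\le J$,
$$u_{2j+1}=g^j(1-j/J),\qquad \alpha_{2j+1}-u_{2j+1}=\sum_{n\le2j}b_n=g^j\,j/J .$$
Thus $\alpha_{2j+1}=g^j$ and $\sum_{n\le2j}\alpha_n\beta_n=1-g^j$, so $\rho_{2j+1}=1$.

The demand is met only at the exact sources, so $\rho_m\ge1$ for every $m\le\mathsf N$. Finally, $\rho_{\mathsf N+1}=1-g^J+3(g^J/3)=1$. Hence $\rho=1$, while $\epsilon=g^J\to1/e$. ∎

## Appendix B: Proof of Theorem 4

For a Bernoulli sum, write $y_l$ for its mass function, $G_l$ for its distribution function, and $h_l=y_l/G_l$. Set $h_l=1$ when $G_l=0$. Hillion and Johnson [8, Thm. A.2] proved that every Bernoulli sum satisfies
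$$(y_{l-1}^2-y_{l-2}y_l)\,y_{l+1}\le y_{l-1}\,(y_l^2-y_{l-1}y_{l+1}) \tag{6}$$
for all $l$. The inequality is stated in this form in [9, Eq. (28)].

We will also use the function
$$\varphi(h)=1+\frac{(1-h)\ln(1-h)}h=\sum_{i\ge1}\frac{h^i}{i(i+1)} .$$
It is continuous and increasing on $[0,1]$, with $\varphi(1)=1$ and $h\varphi(h)=\int_{1-h}^1\ln(1/s)\,ds$.

**Lemma 7.** *For a Bernoulli sum, $h_l$ is nonincreasing in $l$. If $0<G_{k-1}<1$, then $x=h_k/(h_{k-1}-h_k)$ is positive and finite, and*
$$\ln(1/G_{k-1})\le x\,\varphi(h_k)+\ln\big(2(1+x)^2\big).$$

*Proof.* Shift the support to $\{0,\dots,L\}$, and let $q_l=y_{l-1}/y_l$ there. Inequality (6) says that $q_l$ is convex in $l$. Since $q_0=0<q_1$, it is also strictly increasing. For $k\in[L]$,
$$\frac1{h_k}-\frac1{h_{k-1}}=\sum_{i=1}^k\frac{y_{k-i}}{y_{k-1}}\,(q_k-q_{k-i})>0,$$
which proves the monotonicity.

Put $\Delta=q_k-q_{k-1}$. Convexity gives $q_k-q_{k-i}\le i\Delta$, and
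$$\sum_{i=1}^ki\,y_{k-i}=\sum_{l<k}\frac{y_l}{h_l}\le\frac{G_{k-1}}{h_{k-1}} .$$
Hence $1/h_k-1/h_{k-1}\le\Delta/h_{k-1}^2$, and so $d:=h_{k-1}-h_k\le\Delta$.

Let $\theta=1-h_k=G_{k-1}/G_k$. Since $G_{k-1}=\sum_{l\le k}q_ly_l$, we have $\theta\le q_k$. Convexity now gives $q_{k+l}\ge\theta+ld$ on the support, so
$$y_{k+i}\le y_k\prod_{l=1}^i(\theta+ld)^{-1}.$$
The factors that exceed one have product at most $\exp\big(d^{-1}\int_\theta^1\ln(1/s)\,ds\big)=e^{x\varphi(h_k)}$. Each factor with $l\ge2x$ is at most $1/(1+h_k)$. Summing over $i\ge1$,
$$1\le G_k+y_k\,e^{x\varphi(h_k)}(2x+1/h_k)\le2(1+x)\,e^{x\varphi(h_k)}\,G_k .$$
Finally, $d\le\theta$ gives $G_k/G_{k-1}=1+h_k/\theta\le1+x$. ∎

**Context 8.** We make two reductions. First, append $\mathsf K$ exact sources that are always free. This changes neither $\epsilon$ nor $\rho$. Second, replace $X_n$ by $X_n(1-M_n)$, keeping $M_n$. This preserves every event $A_n\cap C_n$, and hence $\epsilon$. It can only increase the $\alpha_n$, and hence $\rho$.

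For upper bounds we may therefore assume that $M_n=1$ implies $X_n=0$, and that $A_n=\{S_n\le k\}$ for all $n\le\mathsf N+1$, where $k=\mathsf K-1$. Define
$$\pi_n=\Pr(X_n=1),\qquad f_n=\Pr(S_n=k\mid A_n\cap C_n),\qquad c_n=u_n\pi_nf_n,$$
with $c_n=0$ when $u_n=0$. Thus $c_n$ is the probability of stopping at $n$ with no mismatch, and $u_{n+1}=u_n-b_n-c_n$. Setting $\xi_n=c_n-v_n(\alpha_n-\alpha_{n+1})$, we obtain
$$(v_n-v_{n+1})\,\alpha_{n+1}=b_n+\xi_n. \tag{7}$$

For $j<n$, the law of $S_n-X_j$ given $C_j$ is that of a Bernoulli sum. Denote its functions by $G^{j,n}$ and $h^{j,n}$. When $u_n>0$, put $\theta_{j,n}=1-h_k^{j,n}$ and
$$\begin{aligned}
p_{j,n}&=\Pr(M_j=1\mid A_n\cap C_j)=\frac{\beta_j}{1-\pi_j+\pi_j\theta_{j,n}},\\
\chi_{j,n}&=\Pr(X_j=1\mid A_n\cap C_{j+1})=\frac{\pi_j\theta_{j,n}}{1-\beta_j-\pi_j+\pi_j\theta_{j,n}},
\end{aligned} \tag{8}$$
$$\xi_{j,n}=u_n\pi_n\,p_{j,n}\,\chi_{j,n}\,\big(h_{k-1}^{j,n}-h_k^{j,n}\big)\ge0 .$$
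Note that $\prod_{j<n}(1-p_{j,n})=v_n$. When $u_n=0$, put $\xi_{j,n}=0$.

**Lemma 9.** *In Context 8, $\xi_n=\sum_{j<n}\xi_{j,n}$, and $h_k^{j,n}\le f_n$ whenever $u_n>0$. Moreover, $v_n$ is nonincreasing, and for every $m$,*
$$v_mR_m\le\sum_{n\ge m}\big[b_n+(v_n-v_{n+1})R_{n+1}\big]\le\sum_{n\ge m}(2b_n+\xi_n). \tag{9}$$

*Proof.* If $u_n=0$, then $\xi_n=0$. Otherwise let $H_j=\Pr(S_n=k\mid A_n\cap C_j)$, so that $H_n=f_n$ and $\xi_n=u_n\pi_n(H_n-H_1)$. Conditioning on source $j$, and omitting the indices $j,n$ from $p$, $\chi$ and $h$,
$$H_j=(1-p)H_{j+1}+p\,h_k,\qquad H_{j+1}=(1-\chi)h_k+\chi\,h_{k-1}.$$
Hence $H_{j+1}-H_j=p\chi(h_{k-1}-h_k)\ge0$. Summing over $j$ gives the decomposition. It also follows that $h_k\le H_{j+1}\le f_n$.

In particular $\xi_n\ge0$, so $v_n$ is nonincreasing by (7). For (9), write
$$v_nR_n-v_{n+1}R_{n+1}=v_n(R_n-R_{n+1})+(v_n-v_{n+1})R_{n+1},$$
sum over $n\ge m$, and apply (4) and (7). ∎

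If $\mathsf K=1$, every $\theta_{j,n}$ is zero, and so is every $\xi_n$. Equation (9) with $m=1$ then gives $\rho\le2\epsilon$, the last assertion of the theorem.

**Context 10.** Consider a sequence of snapshots as in Context 8, with $\epsilon\to0$ and $\rho\ge2\epsilon$. By Theorem 3, $\rho=\Theta(\epsilon)$. Put $\ell=\ln(1/\epsilon)$ and $\eta=2/\ell$. All statements below are for large $\ell$, and all error terms are uniform in the source indices. Define
$$n_0=\min\{n:\alpha_n\le\ell^2\epsilon\},\qquad n_1=\min\{n:\alpha_n\le\rho\},$$
so that $2\le n_0\le n_1$. Also define
$$\Xi_j=\sum_{n\ge n_0,\ n>j}\xi_{j,n},\qquad \Xi=\sum_j\Xi_j=\sum_{n\ge n_0}\xi_n,\qquad D_n=\min(\alpha_n,\rho)-R_n\ge0 .$$

Conditioning on $M_i=0$ can only raise the probability that $X_i=1$. So for $n\ge n_0$, $j<n$ and $u_n>0$,
$$G_{k-1}^{j,n}\le\Pr(A_n\mid C_j)\le\alpha_n\le\ell^2e^{-\ell}. \tag{10}$$
If $G_{k-1}^{j,n}>0$, Lemma 7 shows that either $x\ge\ell^2$ or $x\varphi(h_k)\ge\ell-O(\ln\ell)$. Since $h_k^{j,n}\le f_n$, both cases give
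$$h_{k-1}^{j,n}-h_k^{j,n}\le\frac{\varphi(f_n)+o(1)}{\ell}\,h_k^{j,n}\le\eta\,h_k^{j,n}. \tag{11}$$
If $G_{k-1}^{j,n}=0$, the left side of (11) is zero.

**Lemma 11.** *In Context 10:*

1. *$\Xi_j\le\eta b_j$ for all $j$, so $\Xi\le\eta\epsilon$. Also $\Xi_j\le\beta_j\alpha_{n_0}$ for $j<n_0$.*
2. *$\rho\le2\epsilon+\Xi+O(\epsilon/\ell^2)$.*
3. *$v_nD_n=o(\epsilon)$ for $n\ge n_0$.*

*Proof.* For part 1, we use
$$u_np_{j,n}\le\Pr(C_j)\,\beta_j\,G_k^{j,n},\qquad \pi_nh_l^{j,n}G_l^{j,n}=G_l^{j,n}-G_l^{j,n+1}.$$
With (11), these give
$$\xi_{j,n}\le\eta\Pr(C_j)\,\beta_j\,\big(G_k^{j,n}-G_k^{j,n+1}\big).$$
The sum over $n$ telescopes, and $\Pr(C_j)G_k^{j,j+1}=u_j$. Hence $\Xi_j\le\eta b_j$.

In place of (11) we may use $G_k(h_{k-1}-h_k)\le G_kh_{k-1}(1-h_k)=h_{k-1}G_{k-1}$. This gives $\xi_{j,n}\le\beta_j(G_{k-1}^{j,n}-G_{k-1}^{j,n+1})$. Telescoping from $n_0$ and applying (10) proves the second bound.

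For part 2, let $s_n=R_n/\alpha_n\le1$, with $s_n=1$ if $\alpha_n=0$. By (3), $1-v_{n_0-1}\le\ell^{-2}$, and so
$$\sum_{n<n_0}(v_n-v_{n+1})R_{n+1}\le\frac\rho{\ell^2}+(1-v_{n_0})R_{n_0}\le\frac\rho{\ell^2}+s_{n_0}\sum_{n<n_0}b_n .$$
For $n\ge n_0$, equation (7) gives $(v_n-v_{n+1})R_{n+1}\le b_ns_{n+1}+\xi_n$. Write $n'=\max(n+1,n_0)$. The first inequality in (9), with $m=1$, now yields
$$\rho\le2\epsilon-\Pi+\Xi+\rho/\ell^2,\qquad \Pi:=\sum_nb_n(1-s_{n'})\ge0 .$$
This proves part 2. Since $\rho\ge2\epsilon$, it also shows that $\Pi=O(\epsilon/\ell)$.

For part 3, observe that $D_1=0$, that $D_{n+1}-D_n\le\alpha_n\beta_n$, and that $D_n\le\rho(1-s_n)$. As $v_n$ is nonincreasing,
$$v_{n_0}D_{n_0}^2\le D_{n_0}\sum_{n<n_0}b_n,$$
$$v_{n+1}D_{n+1}^2-v_nD_n^2\le2v_nD_{n+1}(D_{n+1}-D_n)\le2b_nD_{n+1}.$$
Summing gives $(v_nD_n)^2\le v_nD_n^2\le2\rho\Pi=O(\epsilon^2/\ell)$ for all $n\ge n_0$. ∎

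Lemma 11 already gives $\rho/\epsilon\le2+O(1/\ell)$. To find the constant, we show that the quantities in (8) barely change while $u_n$ is comparable to $\rho$. Fix $\delta\in(0,1)$ and let
$$\mathcal I=\{n\ge n_1:u_n\ge\delta\rho\}.$$
This set is either empty or an interval starting at $n_1$. Error terms may now depend on $\delta$. Abbreviate $p_j=p_{j,j+1}$ and $\chi_j=\chi_{j,j+1}$.

**Lemma 12.** *For $n\in\mathcal I$ and $n_1-1\le j<n$,*
$$p_{j,n}\le(1+o(1))\,p_j,\qquad \chi_{j,n}\le\chi_j,\qquad f_{n_1}\le f_n\le f_{n_1}+o(1).$$

*Proof.* Adding an independent Bernoulli($a$) variable to a Bernoulli sum multiplies $G_{k-1}/G_k$ by
$$\frac{1-ah_{k-1}}{1-ah_k}.$$
Let $n_1\le m<n$. For $m>j$, this operation takes $\theta_{j,m}$ to $\theta_{j,m+1}$, with $a=\pi_m$. It also takes $1-f_m=\theta_{m,m+1}$ to $1-f_{m+1}$, with $a=\pi_m/(1-\beta_m)$. In both cases,
$$ah_k\le\frac{\pi_mf_m}{1-\beta_m}\le1-\frac{u_{m+1}}{u_m}.$$
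By (11), the multiplier therefore lies between $1-\eta(u_m-u_{m+1})/u_{m+1}$ and $1$. Moreover,
$$\sum_{n_1\le m<n}\frac{u_m-u_{m+1}}{u_{m+1}}\le\frac{u_{n_1}}{u_n}\le\frac1\delta .$$
Hence $(1-\eta/\delta)\theta_{j,j+1}\le\theta_{j,n}\le\theta_{j,j+1}$, and the same bounds relate $1-f_n$ to $1-f_{n_1}$. The claims now follow from (8). ∎

### A. Proof of the upper bound

It suffices to show that $\limsup\ell(\rho/\epsilon-2)\le\gamma$ along every sequence in Context 10. By Lemma 11, this follows from $\limsup\ell\,\Xi/\epsilon\le\gamma$. Let $i=n_1-1$ be the source at which $\alpha_n$ crosses $\rho$. We divide the terms $\xi_{j,n}$ of $\Xi$ into three groups.

*Terms with $j<i$.* Suppose first that $n_1=n_0$. For $j<n_0$, equation (3) gives $u_j\ge(\ell^2-1)\epsilon$, so $\sum_{j<n_0}\beta_j\le1/(\ell^2-1)$. Part 1 of Lemma 11 then bounds this group by $\rho/(\ell^2-1)$.

Suppose instead that $n_1>n_0$. Then $i\ge n_0$, and $v_i\ge1-\epsilon/\rho\ge1/2$. Part 3 of Lemma 11 gives
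$$D_i=\min\Big(\rho,\sum_{j<i}\alpha_j\beta_j\Big)=o(\epsilon).$$
Thus $\sum_{j<i}b_j=o(\epsilon)$, and we apply $\Xi_j\le\eta b_j$. In either case the group contributes $o(\epsilon/\ell)$.

*Terms with $j\ge i$ and $n\notin\mathcal I$.* Here $n\ge n_1$, so $v_n\ge u_n/\rho$. When $u_n>0$, equation (11) and $h_k^{j,n}\le f_n$ give
$$\xi_n\le\eta\,c_n\sum_{j<n}p_{j,n}\le\eta\,c_n\ln\frac1{v_n}\le\eta\,(u_n-u_{n+1})\ln\frac\rho{u_n}.$$
This group therefore contributes at most
$$\eta\int_0^{\delta\rho}\ln(\rho/u)\,du=\eta\rho\,\delta\ln(e/\delta). \tag{12}$$

*Terms with $j\ge i$ and $n\in\mathcal I$.* Assume $\mathcal I$ is nonempty, and let $\theta=1-f_{n_1}$. For $m\ge n_1$, equation (9) and Lemma 11 give
$$u_m=v_mR_m+v_mD_m\le2\sum_{n\ge m}b_n+o(\epsilon). \tag{13}$$
Since $u_m=\sum_{n\ge m}(b_n+c_n)$, it follows that $\sum_{n\ge m}c_n\le(1/2+o(1))u_m$ for $m\in\mathcal I$.

By (11) and Lemma 12, each term of this group satisfies
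$$\xi_{j,n}\le\frac{\varphi(1-\theta)+o(1)}\ell\,p_j\chi_j\,c_n .$$
Summing over $n$ first, the group contributes at most
$$\frac{\varphi(1-\theta)+o(1)}{2\ell}\sum_{j:\ j+1\in\mathcal I}p_j\chi_ju_{j+1}. \tag{14}$$
To bound the last sum, note from the definitions that
$$p_j=\frac{b_j}{b_j+u_{j+1}},\qquad \chi_ju_{j+1}=u_j\pi_j(1-f_j).$$

For $j=i$, use $\chi_i\le1$ and the inequality $(2b+u)(b+u)\ge(3+2\sqrt2)\,bu=bu/\gamma$. Together with (13), these give
$$p_i\chi_iu_{n_1}\le\frac{b_iu_{n_1}}{b_i+u_{n_1}}\le\gamma\,(2b_i+u_{n_1})\le2\gamma\epsilon+o(\epsilon). \tag{15}$$

For $j\ge n_1$, equation (4) gives $\alpha_{j+1}\ge R_j-\alpha_j\beta_j$, and so
$$c_j-b_j=\xi_j+v_j(\alpha_j-\alpha_{j+1}-\alpha_j\beta_j)\le\Xi+v_jD_j=o(\epsilon).$$
Hence $u_j\pi_j\le u_j-b_j=u_{j+1}+c_j\le u_{j+1}+b_j+o(\epsilon)$. Over the indices $j\ge n_1$ in (14), we have $1-f_j\le\theta$ by Lemma 12, and $\sum_jp_j\le\epsilon/(\delta\rho)\le1/\delta$. Over these indices, therefore,
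$$\sum_jp_j\chi_ju_{j+1}\le\theta\sum_j\big(b_j+p_j\,o(\epsilon)\big)\le\theta\epsilon+o(\epsilon). \tag{16}$$

By (14)–(16), the third group contributes at most
$$\Big[\varphi(1-\theta)\Big(\gamma+\frac\theta2\Big)+o(1)\Big]\frac\epsilon\ell .$$
We claim that $\varphi(1-\theta)(\gamma+\theta/2)\le\gamma$ on $[0,1]$. Since $\gamma>1/6$, it is enough to show that $\varphi(1-\theta)(1+3\theta)\le1$. For $\theta\in(0,1)$ this is equivalent to
$$\ln\frac1\theta-\frac{3(1-\theta)}{1+3\theta}\ge0 .$$
The left side vanishes at $\theta=1$, and its derivative is $-(1-3\theta)^2/(\theta(1+3\theta)^2)\le0$. The endpoints follow by continuity, so the claim holds.

Adding the three groups, and using $\rho\le e\,\epsilon$ in (12), we find
$$\limsup\ \ell\,\Xi/\epsilon\le\gamma+2e\,\delta\ln(e/\delta).$$
Letting $\delta\to0$ completes the upper bound.

### B. Proof of the lower bound

Let $\mathsf K=2$, let $\Lambda$ be large, and put $L=\lceil\Lambda^2\rceil$. Begin with $L$ exact sources, each free with probability $\Lambda/(L+\Lambda)$. The probability that none is free is $z=(1+\Lambda/L)^{-L}=e^{-\Lambda+O(1)}$. The probability that exactly one is free is $\Lambda z$.

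Follow them with two sources frozen at $1$, whose busy probabilities are, in order,
$$x=\frac1{\sqrt2\,\Lambda},\qquad y=\frac12-\frac{x}{2(2+2\Lambda x-x)} .$$
A scan with no mismatch stops by source $L+2$, so we may pad as in (5). Direct calculation gives
$$\alpha_{L+1}=z(1+\Lambda),\qquad \alpha_{L+2}=z(1+\Lambda x),\qquad \alpha_{L+3}=z\big[(1+\Lambda x)y+x(1-y)\big],$$
$$\epsilon=z\big[(1+\Lambda)x+(1-x)y\big].$$
The value of $y$ was chosen so that
$$\rho_{L+2}=\rho_{L+3}=z\big[(1+\Lambda)x+1+\Lambda x\big].$$
For $m\le L+1$ we have $\rho_m\ge z(1+\Lambda)$, which is larger. So, in the limit of long padding, $\rho=\rho_{L+2}$ and
$$\rho-2\epsilon=\frac{z\,x(1-x)}{2+2\Lambda x-x}.$$
Dividing by $\epsilon$ and substituting $\Lambda x=1/\sqrt2$,
$$\frac\rho\epsilon-2=\frac{1+o(1)}\Lambda\cdot\frac{1/\sqrt2}{(1+1/\sqrt2)(1+\sqrt2)}=\frac{\gamma+o(1)}\Lambda .$$

Finally, $\epsilon=e^{-\Lambda+O(1)}$. Taking $\Lambda=\ln(1/\bar\epsilon)+C$ for a large constant $C$ therefore ensures $\epsilon<\bar\epsilon$. Every source used is exact or frozen, so staged policies approach the same ratio. ∎

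## Appendix C: Proof of Theorem 6

For part (a), $\mathrm{Err}(U)$ is at most the average of $\rho$ under $U$. This is at most $\sigma$ plus the average of $\rho$ under $U'$. Now apply Theorem 3, Theorem 4, or the definition of $\kappa$ to each slot of $U'$. Slots with $\epsilon=0$ have $\rho=0$ by Theorem 3.

For part (b), let $a=\delta/2$, let $J$ be large, and let $r$ be small compared with $a$. Source $1$ has stationary busy probability $a$, and its transition probabilities are scaled so that it changes state with probability $r/2$ per slot. Sources $2,\dots,J+1$ have $\mu_n=\lambda_n=1/4$.

Let $U^0$ be the staged policy with $\mathsf T_1=\mathsf T$ and all other $\mathsf T_n=0$. Let $U'$ differ from $U^0$ only at source $2$, which now updates exactly when $(X_2(t),Y_2(t))=(1,0)$. That source is symmetric, so the two policies have the same $\alpha_n$, the same $\beta_n(t)$, and the same rate.

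Each source $n\ge2$ sends at most one update, so this rate is at most $r/2+J/\mathsf T\le r$ for large $\mathsf T$. An error requires source $1$ to be mismatched or busy, so every slot error of either policy is at most $r/2+a\le\delta$.

Under $U'$, we have $\Pr(Y_2(t)=1)\to1$. When $Y_2(t)=1$, an error requires a mismatch at source $1$ or $X_1(t)=X_2(t)=0$. Hence, as $\mathsf T\to\infty$,
$$\mathrm{Err}(U')\le\frac{r+a}2+o(1).$$

Now let $U$ be any staged policy of rate at most $2r$. Source $n\ge2$ sends $\mathsf T_n/4$ updates on average by slot $\mathsf T_n$, so $\mathsf T_n\le8r\mathsf T$. Any later visit to state $0$ sets its record to $0$ permanently. Thus, for $t\ge8r\mathsf T+\sqrt{\mathsf T}$, these $J$ records are all $0$ with probability $1-o(1)$. In that case an error occurs whenever source $1$ is busy and some other source is free. Therefore
$$\mathrm{Err}(U)\ge(1-8r)\,a\,(1-2^{-J})-o(1),$$
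uniformly over such $U$. For $J$ large enough and $r$ small enough, the ratio of the two bounds exceeds $2-\delta$ for all large $\mathsf T$. ∎
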